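\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newproof{proof}{Proof}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\real}{\mathbb{R}}
\newcommand{\realnonnegative}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\epsilon}
\newcommand{\lm}{\lambda}
\newcommand{\xo}{x_{*}}
\newcommand{\fo}{f_{*}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Ko}{\mathcal{K}^{\circ}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\Lt}{\tilde{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}

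\begin{document}

\begin{frontmatter}

\title{Asymptotic convergence of constrained\\ primal-dual dynamics without saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence theorems for the primal-dual dynamics of a concave program assume that the Lagrangian has a saddle point. We show that the primal variables converge without one. The program may be nonsmooth, may have conic constraints, and may be infeasible, in which case its optimizers are the best points among those of least constraint violation. If the optimizers form a nonempty bounded set, the primal trajectory approaches this set under a curvature condition weaker than strict concavity. For smooth problems with strict complementarity, the condition is also necessary for convergence under all gains. For a strictly concave objective we obtain a complete alternative: the primal trajectory converges to the optimizer if there is one, and escapes to infinity otherwise. The proofs rest on an estimate that turns the usual bound on the time-averaged primal error into a pointwise bound, at the cost of a universal constant.
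\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The primal-dual dynamics of a concave program performs gradient ascent on the Lagrangian in the decision variables and projected gradient descent in the multipliers. It goes back to~\cite{AHU,Kose} and is often run as a feedback law, for instance to allocate resources in a network~\cite{FP}. In such use one cannot always check beforehand that the constraints can be met strictly, or at all.

Cherukuri, Mallada, and Cort\'es~\cite{CMC} proved that the set of primal-dual optimizers is globally asymptotically stable and that every solution converges to a point. They assume a strictly concave objective, locally Lipschitz gradients, Slater's condition, and, implicitly, that the maximum is attained. Later work has relaxed the first two hypotheses. Goebel~\cite{Goebel} used maximal monotone maps to allow nonsmooth data and convex state constraints. Local strong concavity is treated in~\cite{CMLC}, augmented Lagrangians in~\cite{HOBD}, and an observability condition weaker than strict concavity in~\cite{YLM}. Holding and Lestas~\cite{HL} showed that, for twice continuously differentiable data, the limiting solutions obey a linear differential equation, and derived a convergence criterion from it. All these results assume a saddle point, which supplies the Lyapunov function and keeps the solutions bounded.

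Problems without saddle points are better understood for discrete-time methods of proximal type. The augmented Lagrangian method is known to solve the closest feasible problem~\cite{CG,DZ,ACT}, and we take our notion of optimizer from these works. There are related results for the primal-dual hybrid gradient method with linear constraints~\cite{Malitsky} and for Douglas--Rachford splitting~\cite{BM}. These methods are damped by their proximal steps. The primal-dual dynamics has no such damping, and it can oscillate forever on a linear program.

The aim of this paper is to remove the saddle point from the hypotheses of~\cite{CMC} while leaving the dynamics unchanged. We assume no constraint qualification, no feasibility, and no differentiability, and we allow conic constraints. There are three contributions. First, if the set of optimizers is nonempty and bounded, the primal trajectory is bounded, and it approaches this set exactly when the constraint violation tends to its least value. This always happens under a curvature condition that involves no multipliers (Theorem~\ref{th:main}). For smooth problems with strict complementarity, that condition is necessary for convergence under all gains (Proposition~\ref{pr:necessity}). Second, for strictly concave objectives we determine the limit of the primal trajectory in every case (Theorem~\ref{th:strict}). Third, we give an explicit bound on the primal error at each time (Proposition~\ref{pr:pointwise}), which yields the exact decay exponent on a family of problems without multipliers. We know of no earlier result on the convergence of the primal trajectory of this dynamics that covers general convex constraints and dispenses with a saddle point.

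Invariance principles are of no use here, because the omega-limit sets can be empty. We compare the solution with its own past instead. This shows that, once a linear drift is removed, the multipliers move only a bounded distance during a time interval of length about $\sqrt{t}$ ending at~$t$. A dissipation inequality can then be applied on that interval alone.

Section~\ref{sec:prelims} collects notation and facts on monotone inclusions. Section~\ref{sec:problem} describes the problem and gives an example outside the existing theory. Section~\ref{sec:convergence} contains the results and their proofs, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm. For a closed convex set $C$, the distance to $C$, the projection onto $C$, and the normal cone are $\dist(\cdot,C)$, $\proj_C$, and $N_C$. The polar of a closed convex cone $\KK\subset\real^m$ is $\Ko=\setdef{b}{\lm^\top b\le 0 \text{ for all } \lm\in\KK}$. We use the standard facts that $(\Ko)^\circ=\KK$, that $N_\KK(\lm)\subset\Ko$, that $b=\proj_\KK(b)+\proj_{\Ko}(b)$, and that
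\begin{equation}\label{eq:dist}
\dist(b,\Ko)=\max\setdef{\lm^\top b}{\lm\in\KK,\ \norm{\lm}\le1}.
\end{equation}
For $b\in\real^m$ and $\lm\in\realnonnegative^m$, the $i$-th entry of $[b]_\lm^+$ is $b_i$ if $\lm_i>0$ and $\max\{0,b_i\}$ if $\lm_i=0$.

\subsection{Monotone differential inclusions}

Let $X\subset\real^n$ and $Y\subset\real^m$ be nonempty, closed, and convex. Let $L:X\times Y\to\real$ be continuous, concave in its first argument, and convex in its second. For $(x,\lm)\in X\times Y$, let $T(x,\lm)$ be the set of pairs $(a,b)$ such that
\[
L(y,\lm)\le L(x,\lm)-a^\top(y-x),\qquad L(x,\mu)\ge L(x,\lm)+b^\top(\mu-\lm)
\]
for all $(y,\mu)\in X\times Y$. The map $T$ is maximal monotone~\cite[Corollaries 34.2.4 and 37.5.2]{Rock}, and its zeros are the saddle points of~$L$. A \emph{solution} of $\dot z\in-T(z)$ is a locally absolutely continuous curve in $X\times Y$ that satisfies the inclusion almost everywhere. As in~\cite{Goebel}, well-posedness comes from the following result.

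\begin{proposition}\longthmtitle{Solutions of monotone inclusions~\cite[Theorem 3.1]{Brezis}}\label{pr:wellposed}
If $T(z_0)\neq\emptyset$, then $\dot z\in-T(z)$ has exactly one solution on $[0,\infty)$ with $z(0)=z_0$, and this solution is Lipschitz on $[0,\infty)$. The distance between two solutions is nonincreasing in time.
\end{proposition}

\section{Problem statement}\label{sec:problem}

Let $X\subset\real^n$ be nonempty, closed, and convex, and let $\KK\subset\real^m$ be a closed convex cone. We study the problem
\begin{equation}\label{eq:opt}
\text{maximize } f(x)\quad\text{subject to}\quad x\in X,\quad g(x)\in\Ko .
\end{equation}
Throughout, $f:\real^n\to\real$ is concave, $g:\real^n\to\real^m$ is continuous, and $\lm^\top g$ is convex for every $\lm\in\KK$. This covers convex inequalities, affine equalities, and semidefinite constraints.

The \emph{primal-dual dynamics} is the inclusion $\dot z\in-T(z)$, with $z=(x,\lm)$, for the Lagrangian $L(x,\lm)=f(x)-\lm^\top g(x)$ on $X\times\KK$. That is, at almost every time,
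\begin{subequations}\label{eq:pd}
\begin{align}
L(y,\lm)&\le L(x,\lm)+\dot x^\top(y-x) &&\text{for all } y\in X,\label{eq:pd-x}\\
\dot\lm^\top(\lm-\mu)&\le g(x)^\top(\lm-\mu) &&\text{for all } \mu\in\KK.\label{eq:pd-l}
\end{align}
\end{subequations}
Since $L(\cdot,\lm)$ is finite and concave on $\real^n$, the map $T$ has nonempty values on $X\times\KK$. So Proposition~\ref{pr:wellposed} applies to every initial condition. We speak of the \emph{standard setting} when $X=\real^n$, $\KK=\realnonnegative^m$, and $f,g$ are continuously differentiable. There, \eqref{eq:pd} describes the Caratheodory solutions of the dynamics studied in~\cite{CMC},
\[
\dot x=\nabla_xL(x,\lm),\qquad \dot\lm=[g(x)]_\lm^+ .
\]

We measure the constraint violation by $p(x)=\dist(g(x),\Ko)$, which is convex by~\eqref{eq:dist}. Let $\FF$ be the set of minimizers of $p$ on $X$, and let $\SS$ be the set of maximizers of $f$ on $\FF$. We call the points of $\SS$ \emph{optimizers} and write $\fo$ for their objective value. If~\eqref{eq:opt} is feasible, these are its optimizers in the usual sense. The next description of $\FF$ is well known, cf.~\cite{CG,DZ,ACT}.

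\begin{lemma}\longthmtitle{Least violation vector}\label{le:v}
Let $\FF\ne\emptyset$. The set $U=g(X)-\Ko$ has a unique element $v$ of least norm. Moreover, $v\in\KK$, $\norm{v}=\min_Xp$, $\FF=\setdef{x\in X}{g(x)-v\in\Ko}$, and $v^\top(u-v)\ge0$ for all $u\in U$.
\end{lemma}
\begin{proof}
For $x,y\in X$ and $\theta\in[0,1]$, we have $g(\theta x+(1-\theta)y)-\theta g(x)-(1-\theta)g(y)\in\Ko$. Hence $U$ is convex. The element of least norm of $g(x)-\Ko$ is $\proj_\KK(g(x))$, and its norm is $p(x)$. Thus $U$ has an element $v$ of least norm, unique by convexity. It lies in $\KK$, and $v\in g(x)-\Ko$ exactly when $x\in\FF$. The last claim is the optimality condition for~$v$. \qed
\end{proof}

By~\eqref{eq:pd-l}, $g(x)-\dot\lm\in N_\KK(\lm)\subset\Ko$. Averaging this relation gives
\begin{equation}\label{eq:avg-viol}
\dist\Big(\frac1h\int_s^{s+h}g(x(r))\,dr,\ \Ko\Big)\le\frac{\norm{\lm(s+h)-\lm(s)}}{h}
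\end{equation}
for all $s\ge0$ and $h>0$. A persistent violation therefore drives the multipliers to infinity. They can also diverge on feasible problems.

\begin{example}\longthmtitle{All omega-limit sets can be empty}\label{ex:main}
{\rm In the standard setting with $n=m=1$, take $f(x)=x-x^2/2$ and $g(x)=|x|^\beta+c$, where $\beta\ge2$ and $c\ge0$. Then $\SS=\{0\}$ and $v=c$, and the problem is feasible only for $c=0$. The dynamics is
\[
\dot x=1-x-\beta\lm|x|^{\beta-1}\operatorname{sign}(x),\qquad\dot\lm=|x|^\beta+c .
\]
Suppose the nondecreasing function $\lm$ were bounded. Then $c=0$ and $|x|^\beta$ is integrable, so the Lipschitz function $x$ tends to zero. This gives $\dot x\to1$, which is absurd. Hence $\lm(t)\to\infty$ along every solution, and none of the results in~\cite{CMC,Goebel,CMLC,HOBD,YLM,HL} applies. We will see that $x(t)\to0$ nonetheless.}\oprocend
\end{example}

Some curvature is needed to rule out oscillations, and we need to express it without multipliers. Let $\SS\neq\emptyset$. We call $u\in\real^n$ a \emph{flat direction} if there is $x$ with $x\pm u\in X$ and
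\begin{equation}\label{eq:flat}
\frac{f(x+u)+f(x-u)}2\ge\fo,\qquad\frac{g(x+u)+g(x-u)}2-v\in\Ko .
\end{equation}
By Jensen's inequality and Lemma~\ref{le:v}, the center $x$ is then an optimizer. Let $M$ be the linear span of the flat directions. Half the difference of two optimizers is flat, so $M\supset\operatorname{span}(\SS-\SS)$. We say that~\eqref{eq:opt} is \emph{curved} if
\[
M=\operatorname{span}(\SS-\SS).
\]

The problem is curved whenever $f$ is strictly concave near an optimizer. If $\KK=\realnonnegative^m$ and $\SS=\{\xo\}$, the problem is curved unless $X$ contains a nontrivial segment centered at $\xo$ on which $f$ and all the $g_i$ with $g_i(\xo)\ge0$ are affine. In that case one strictly convex active constraint suffices, even if $f$ is linear and the constraint has no positive multiplier.

\section{Convergence analysis of primal-dual dynamics}\label{sec:convergence}

We first derive estimates that need no curvature, and then combine them to prove the convergence theorems. Until Theorem~\ref{th:main} is proved, we assume $\SS\neq\emptyset$. We fix $\xo$ in the relative interior of $\SS$ and translate coordinates so that $\xo=0$. The shifted Lagrangian
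\[
\Lt(y,\mu)=f(y)-\fo-\mu^\top(g(y)-v)
\]
is nonnegative on $\SS\times\KK$ by Lemma~\ref{le:v}. Given a solution $z=(x,\lm)$ of~\eqref{eq:pd}, we remove the drift from the multipliers by setting $\nu(t)=\lm(t)-tv$ and $w=(x,\nu)$. We also define, for $\mu\in\KK$, the functions of time
\[
V_\mu=\tfrac12\norm{x}^2+\tfrac12\norm{\nu-\mu}^2,\qquad D=\Lt(x,\lm)-\dot x^\top x,\qquad\varphi=v^\top\dot\nu .
\]
When $(\xo,\mu)$ is a saddle point, $V_\mu$ is the Lyapunov function of~\cite{AHU,FP,CMC}.

\begin{lemma}\longthmtitle{Dissipation inequalities}\label{le:diss}
At almost every time $t$, we have $D\ge0$, $\varphi\ge0$, and, for all $y\in X$ and $\mu\in\KK$,
\begin{subequations}
\begin{align}
\Lt(y,\lm)&\le D+\dot x^\top y,\label{eq:a}\\
\dot x^\top x+\dot\nu^\top(\lm-\mu)+D&\le\Lt(x,\mu),\label{eq:b}\\
\dot V_\mu+t\varphi+D&\le\Lt(x,\mu).\label{eq:c}
\end{align}
\end{subequations}
\end{lemma}
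\begin{proof}
The difference $\Lt-L$ does not depend on the first argument, so~\eqref{eq:a} is a restatement of~\eqref{eq:pd-x}. Taking $y=0$ gives $D\ge0$. Since $\dot\lm\in U$, Lemma~\ref{le:v} gives $\varphi\ge0$. By~\eqref{eq:pd-l},
\[
\dot\nu^\top(\lm-\mu)\le(g(x)-v)^\top(\lm-\mu)=\Lt(x,\mu)-\Lt(x,\lm),
\]
which is~\eqref{eq:b}. Substituting $\lm-\mu=\nu-\mu+tv$ gives~\eqref{eq:c}. \qed
\end{proof}

For $s,h\ge0$, we measure the increments of the solution by
\begin{align}
N(s,h)&=\norm{z(s+h)-z(s)}^2-h^2\norm{v}^2\notag\\
&=\norm{w(s+h)-w(s)}^2+2h\int_s^{s+h}\varphi .\label{eq:N}
\end{align}
Since $z(\cdot+h)$ is also a solution, $N$ is nonincreasing in~$s$. The next lemma is the core of the analysis. It bounds the latest increment of the whole state by the mean square increment of the primal variables.

\begin{lemma}\longthmtitle{Bound on the increments}\label{le:incr}
Let $t>0$, $\mu\in\KK$, and $\eps\ge0$ be such that $\Lt(x(s),\mu)\le\eps$ on $[0,t]$. Let $E\ge V_\mu(0)+\eps t$, and suppose that $\norm{x}\le R$ on $[t/2,t]$. Then, for $0\le h\le t/8$,
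\begin{equation}\label{eq:incr}
N(t-h,h)\le\frac{48h^2E}{t^2}+\frac{24R^2h}{t}+\frac8t\int_{t/2}^{t-h}\norm{x(s+h)-x(s)}^2ds .
\end{equation}
\end{lemma}
\begin{proof}
Integrating~\eqref{eq:c} gives
\begin{equation}\label{eq:budget}
\int_0^tD\le E,\qquad\int_{t/2}^t\varphi\le\frac{2E}t .
\end{equation}
Fix a time $s$ at which~\eqref{eq:a} holds. For almost every $r>s$, apply~\eqref{eq:b} at time $r$ with the multiplier $\lm(s)$, and then~\eqref{eq:a} at time $s$ with $y=x(r)$. Since $\lm(r)-\lm(s)=\nu(r)-\nu(s)+(r-s)v$ and $\varphi\ge0$, we get
\begin{align*}
\frac{d}{dr}\Big(\tfrac12\norm{x(r)}^2+\tfrac12\norm{\nu(r)-\nu(s)}^2\Big)+D(r)&\le\Lt(x(r),\lm(s))\\
&\le D(s)+\dot x(s)^\top x(r).
\end{align*}
Write $\Delta x=x(s+h)-x(s)$, and similarly $\Delta\nu$ and $\Delta w$. Define
\[
Y(s)=\int_s^{s+h}\!x,\quad Z(s)=\int_s^{s+h}\!\norm{x}^2,\quad Q(s)=\int_s^{s+h}\!(s+h-r)D(r)\,dr .
\]
Then $\dot Y=\Delta x$, $\dot Z=\norm{\Delta x}^2+2x^\top\Delta x$, and $\dot Q(s)=\int_s^{s+h}(D(r)-D(s))\,dr$. Integrating the previous inequality over $r\in[s,s+h]$ therefore gives
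\[
\dot Z+\norm{\Delta\nu}^2\le-2\dot Q+2\dot x^\top Y=-2\dot Q+2\frac d{ds}(x^\top Y)-\dot Z+\norm{\Delta x}^2 .
\]
Hence, for almost every $s$,
\begin{equation}\label{eq:equi}
\norm{\Delta w}^2\le2\norm{\Delta x}^2+2\frac d{ds}\big(x^\top Y-Q-Z\big).
\end{equation}

By Fubini's theorem and~\eqref{eq:budget}, $\int_{t/2}^{5t/8}Q\le h^2E/2$. So there is $a\in[t/2,5t/8]$ with $Q(a)\le4h^2E/t$. On $[a,t-h]$ we have $Q\ge0$, $0\le Z\le R^2h$, and $|x^\top Y|\le R^2h$. Also, by~\eqref{eq:budget},
\[
\int_a^{t-h}2h\int_s^{s+h}\varphi(r)\,dr\,ds\le2h^2\int_{t/2}^t\varphi\le\frac{4h^2E}t .
\]
Integrating~\eqref{eq:equi} over $[a,t-h]$ and using~\eqref{eq:N}, we obtain
\[
\int_a^{t-h}N(s,h)\,ds\le\frac{12h^2E}t+6R^2h+2\int_{t/2}^{t-h}\norm{\Delta x}^2ds .
\]
The interval $[a,t-h]$ has length at least $t/4$, and $N(s,h)\ge N(t-h,h)\ge0$ on it. This proves~\eqref{eq:incr}. \qed
\end{proof}

Under the hypothesis of the next result, \eqref{eq:c} bounds the average of $\norm{x-\xo}$ over $[0,t]$ by $(\eps+V_\mu(0)/t)/\sigma$. Up to a universal factor, the same bound holds at time $t$ itself. We have not tried to optimize the factor.

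\begin{proposition}\longthmtitle{Pointwise bound on the primal error}\label{pr:pointwise}
Let $\mu\in\KK$, $\eps\ge0$, and $\sigma>0$ satisfy $\Lt(x(s),\mu)\le\eps-\sigma\norm{x(s)-\xo}$ for all $s\ge0$. Then, for all $t>0$,
\begin{equation}\label{eq:pointwise}
\norm{x(t)-\xo}\le\frac{1500}{\sigma}\Big(\eps+\frac{\norm{x(0)-\xo}^2+\norm{\lm(0)-\mu}^2}{2t}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $E=V_\mu(0)+\eps t$. Let $\tau$ maximize $s\norm{x(s)}$ over $[0,t]$, and set $r=\norm{x(\tau)}$. It suffices to show that $\sigma\tau r\le1500E$. Suppose not, so that $\tau,r>0$. By~\eqref{eq:c},
\begin{equation}\label{eq:Vdot}
\dot V_\mu\le\eps-\sigma\norm{x}.
\end{equation}
Thus $V_\mu\le E$ on $[0,t]$, which gives $0<r^2\le2E$. Moreover,
\[
\int_0^\tau\norm{x}\le\frac E\sigma<\frac{\tau r}{1500}.
\]
Set $H=\tau r/(1000\sqrt E)$, so that $H<\tau/700$, and let $0\le h\le H$. By the choice of $\tau$, we have $\norm{x}\le2r$ on $[\tau/2,\tau]$. Hence $\norm{x(s+h)-x(s)}^2\le4r(\norm{x(s)}+\norm{x(s+h)})$ for $s\in[\tau/2,\tau-h]$. Lemma~\ref{le:incr} at time $\tau$, with $R=2r$, yields
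\[
\norm{w(\tau)-w(\tau-h)}^2\le\Big(\frac{48}{10^6}+\frac{96}{700}+\frac{64}{1500}\Big)r^2\le\frac{r^2}4 .
\]
It follows that $\norm{x}\ge r/2$ on $[\tau-H,\tau]$. Since $\norm{w-(0,\mu)}\le\sqrt{2E}$ on $[0,t]$, it also follows that $V_\mu(\tau-H)-V_\mu(\tau)\le\sqrt{2E}\,r/2$. Integrating~\eqref{eq:Vdot} over $[\tau-H,\tau]$ now gives $\sigma Hr/2\le\eps H+\sqrt{2E}\,r/2$. Multiplying by $2\tau/H$, we reach the contradiction
\[
\sigma\tau r\le2\eps\tau+1000\sqrt2\,E<1500E .
\]
This proves~\eqref{eq:pointwise}. \qed
\end{proof}

\begin{lemma}\longthmtitle{Boundedness of the primal trajectory}\label{le:bounded}
If $\SS$ is bounded or $L$ has a saddle point, then $x(\cdot)$ is bounded.
\end{lemma}
\begin{proof}
A saddle point is a constant solution, so the second case follows from Proposition~\ref{pr:wellposed}. Let $\SS$ be bounded and let $\ell$ be a Lipschitz constant of~$z$. Letting $h\to0$ in~\eqref{eq:avg-viol} shows that $x(\cdot)$ stays in the closed convex set $C=\setdef{y\in X}{p(y)\le\ell}$. This set contains~$0$, since $0$ minimizes $p$ on~$X$.

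We claim that $\setdef{y\in C}{f(y)\ge\fo-1}$ is bounded. Otherwise it contains a ray from~$0$. On this ray $p$ is convex and bounded above, hence nonincreasing, and $f$ is concave and bounded below, hence nondecreasing. The ray would then lie in~$\SS$, which is impossible.

So there is $b>0$ such that $f(y)<\fo-1$ for all $y\in C$ with $\norm{y}=b$. By concavity, $f(y)-\fo\le-\norm{y}/b$ for all $y\in C$ with $\norm{y}\ge b$. Therefore $\Lt(y,0)\le\eps-\norm{y}/b$ on $C$ for some $\eps\ge0$, and Proposition~\ref{pr:pointwise} applies with $\mu=0$. \qed
\end{proof}

The following result takes the place of the existence of a Lagrange multiplier.

\begin{lemma}\longthmtitle{Approximate multipliers}\label{le:mult}
For every nonempty compact set $B\subset X$ and every $\rho>0$, there are $\sigma\in(0,1)$ and $\mu\in\KK$ with
\begin{equation}\label{eq:mult}
\Lt(y,\mu)\le\sigma\big(\rho-\dist(y,M)\big)\quad\text{for all } y\in B.
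\end{equation}
Consequently, if $x(\cdot)$ is bounded, then, as $t\to\infty$,
\begin{equation}\label{eq:little-o}
\norm{w(t)}^2+\int_0^t\big(D(s)+\dist(x(s),M)\big)\,ds=o(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $\CC$ be the convex hull of the points $(f(y)-\fo,\ g(y)-v,\ \dist(y,M)-\rho)$ with $y\in B$. It is compact. Take $(a,b,c)\in\CC$ with $b\in\Ko$, generated by points $y_j\in B$ with weights $\theta_j>0$. By Jensen's inequality, $\bar y=\sum_j\theta_jy_j$ satisfies $g(\bar y)-v\in\Ko$ and $f(\bar y)\ge\fo+a$. Hence $a\le0$.

Suppose that $a=0$, so that $\bar y\in\SS\subset M$. For $i\ne j$, let $u=\min\{\theta_i,\theta_j\}(y_i-y_j)$. The points $\bar y\pm u$ are convex combinations of the generating points, with two weight vectors whose average is~$\theta$. Jensen's inequality then gives~\eqref{eq:flat}, so $u$ is flat. Thus all differences $y_i-y_j$ lie in $M$. Hence all $y_j$ lie in $\bar y+M=M$, and $c=-\rho$.

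It follows that $a<0$ on the compact part of $\CC$ where $b\in\Ko$ and $c\ge0$. For small $\sigma\in(0,1)$, we thus have $a+\sigma c<0$ at all points of $\CC$ with $b\in\Ko$. In other words, the compact convex set $\setdef{(a+\sigma c,b)}{(a,b,c)\in\CC}$ is disjoint from the closed convex cone $\realnonnegative\times\Ko$. Strict separation gives $\alpha\ge0$ and $\mu'\in\KK$ with $\alpha(a+\sigma c)-b^\top\mu'<0$ on~$\CC$. By compactness, this persists when $\alpha$ is increased slightly, so we may take $\alpha>0$. Then $\mu=\mu'/\alpha$ satisfies~\eqref{eq:mult}.

Now let $B$ contain the primal trajectory. By~\eqref{eq:c} and~\eqref{eq:mult},
\[
V_\mu(t)+\int_0^tD+\sigma\int_0^t\dist(x,M)\le V_\mu(0)+\sigma\rho t .
\]
Divide by $\sigma t$ and let $t\to\infty$. Since $\sigma<1$, the left side of~\eqref{eq:little-o} divided by $t$ has upper limit at most $2\rho$. As $\rho$ is arbitrary, \eqref{eq:little-o} follows. \qed
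\end{proof}

We next show that only the constraints can obstruct convergence. The second half of the proof is a finite-horizon version of the recurrence of precompact orbits of contraction semigroups, cf.~\cite{DS}.

\begin{lemma}\longthmtitle{Least violation in the limit implies optimality}\label{le:feas-opt}
If $x(\cdot)$ is bounded and $p(x(t))\to\norm{v}$, then $\dist(x(t),\SS)\to0$.
\end{lemma}
\begin{proof}
All cluster points of $x(t)$ lie in $\FF$. Hence $\limsup f(x(t))\le\fo$, and it suffices to prove that $f(x(t))\to\fo$. For $t\ge1$, let $H=\sqrt t/8$. Apply Lemma~\ref{le:incr} with $\mu=0$ and $\eps=\sup_s|f(x(s))-\fo|$. It gives a constant $c$, independent of $t$, such that
\begin{equation}\label{eq:window}
N(t-h,h)\le c\quad\text{for all } 0\le h\le H.
\end{equation}
In particular, $\norm{w(t)-w(t-H)}\le\sqrt c$. With~\eqref{eq:little-o}, this gives $\norm{w(t)}^2-\norm{w(t-H)}^2=o(H)$. Integrating~\eqref{eq:c} with $\mu=0$ then gives $\int_{t-H}^t(f(x)-\fo)\ge-o(H)$. Since $\limsup f(x(t))\le\fo$, we deduce that
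\[
e(t):=\frac1H\int_{t-H}^t|f(x(s))-\fo|\,ds\to0 .
\]

Fix $\delta>0$. By~\eqref{eq:N} and~\eqref{eq:window}, the curve
\[
\Gamma(s)=\Big(w(s)-w(t),\ 2H\int_s^t\varphi\Big),\qquad s\in[t-H,t],
\]
lies in a bounded set that does not depend on~$t$. Cover this set by $n_\delta$ closed balls of diameter~$\delta$. The preimage $A$ of one of them under $\Gamma$ is compact and has measure at least $H/n_\delta$. Let $a=\max A$. For $s\in A$ and $h=a-s$, \eqref{eq:N} gives $N(s,h)\le\delta^2+\delta$. Since $t-h\ge s$ and $N(\cdot,h)$ is nonincreasing,
\[
\norm{x(t)-x(t-h)}^2\le N(t-h,h)\le\delta^2+\delta .
\]
The times $t-h$ obtained in this way form a translate of $A$ inside $[t-H,t]$. Let $\ell_f$ be a Lipschitz constant of $f$ on a ball containing the primal trajectory. Averaging over the translate, we find
\[
|f(x(t))-\fo|\le\ell_f\sqrt{\delta^2+\delta}+n_\delta\,e(t).
\]
Let $t\to\infty$ and then $\delta\to0$. \qed
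\end{proof}

We can now prove the main result.

\begin{theorem}\longthmtitle{Convergence of the primal-dual dynamics with or without saddle points}\label{th:main}
Assume that $\SS$ is nonempty and bounded, or that $L$ has a saddle point. Then every solution of~\eqref{eq:pd} has the following properties:
\begin{enumerate}
\item[(i)] $x(\cdot)$ is bounded and $\lm(t)=tv+o(\sqrt t)$;
\item[(ii)] $\dist(x(t),\SS)\to0$ if and only if $p(x(t))\to\norm{v}$.
\end{enumerate}
If, in addition, problem~\eqref{eq:opt} is curved, then
\begin{enumerate}
\item[(iii)] $\dist(x(t),\SS)\to0$, and $\lm(t+h)-\lm(t)\to hv$ for each $h>0$;
\item[(iv)] if $L$ has saddle points, they form a globally asymptotically stable set and the solution converges to one of them; otherwise $\norm{\lm(t)}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The primal part of a saddle point is feasible and optimal, so $\SS\ne\emptyset$ in both cases. Claim~(i) follows from Lemma~\ref{le:bounded} and~\eqref{eq:little-o}. In~(ii), one implication is Lemma~\ref{le:feas-opt}. The other follows from the continuity of $p$ and the boundedness of~$x(\cdot)$.

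Let the problem be curved. Since $0$ is in the relative interior of $\SS$, there is $b>0$ such that $\SS$ contains all $y\in M$ with $\norm{y}\le b$. For these $y$, \eqref{eq:a} gives $0\le D+\dot x^\top y$. Therefore $\norm{\proj_M(\dot x)}\le D/b$ almost everywhere, and
\[
\norm{x(s+h)-x(s)}\le\frac1b\int_s^{s+h}D+\dist(x(s),M)+\dist(x(s+h),M).
\]
Fix $h>0$. By~\eqref{eq:little-o} and the boundedness of $x(\cdot)$, the last term in~\eqref{eq:incr} tends to zero as $t\to\infty$. So do the other two, because we can take $\mu=0$, $E=O(t)$, and $R$ constant. Hence
\begin{equation}\label{eq:regular}
w(t+h)-w(t)\to0\quad\text{for each } h>0,
\end{equation}
which contains the second claim of~(iii). The right side of~\eqref{eq:avg-viol} thus tends to $\norm{v}$ as $s\to\infty$. The map $s\mapsto g(x(s))$ is uniformly continuous, so the left side tends to $p(x(s))$ as $h\to0$, uniformly in~$s$. Since $p\ge\norm{v}$ on $X$, we conclude that $p(x(t))\to\norm{v}$. Now~(ii) gives the first claim of~(iii).

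For~(iv), suppose that $\norm{\lm(t)}$ does not tend to infinity. Then $v=0$ by~(i), and $z(t_k)\to\bar z$ for some $\bar z$ and some $t_k\to\infty$. By~\eqref{eq:regular}, $z(t_k+h)\to\bar z$ for every $h>0$. By Proposition~\ref{pr:wellposed}, the solution starting at $\bar z$ is therefore constant, so $\bar z$ is a saddle point. As $\norm{z(t)-\bar z}$ is nonincreasing, $z(t)\to\bar z$. Finally, if saddle points exist, the distance from $z(t)$ to each of them is nonincreasing. So the set of saddle points is stable, $\lm(\cdot)$ is bounded, and the preceding argument applies. \qed
\end{proof}

Part~(iv) contains the main theorem of~\cite{CMC}. If we keep the strict concavity assumed there, we need no hypothesis on $\SS$ at all.

\begin{theorem}\longthmtitle{Complete alternative for strictly concave objectives}\label{th:strict}
Let $f$ be strictly concave on $X$, and let $J(x,y)=2f(\frac{x+y}2)-f(x)-f(y)$. Then $\SS$ has at most one point, and the following holds for every solution of~\eqref{eq:pd}.
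\begin{enumerate}
\item[(i)] If $\SS=\{\xo\}$, then $x(t)\to\xo$. More precisely, let
\[
q(\mu)=\sup_{y\in X}\Lt(y,\mu),\qquad\omega(\rho)=\inf\setdef{J(y,\xo)}{y\in X,\ \norm{y-\xo}=\rho}.
\]
Then $\inf_\KK q=0$ and $\omega(\rho)>0$ for $\rho>0$. For all $t,\rho>0$ and all $\mu\in\KK$ with $q(\mu)<\infty$,
\begin{equation}\label{eq:rate}
q(\mu)+\frac{\norm{z(0)-(\xo,\mu)}^2}{2t}\le\frac{\omega(\rho)}3\quad\Longrightarrow\quad\norm{x(t)-\xo}\le4500\rho .
\end{equation}
\item[(ii)] If $\SS=\emptyset$, then $\norm{x(t)}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\FF$ is convex, so $\SS$ has at most one point. The function $J$ is continuous, and it is positive at pairs of distinct points of~$X$. For $\lm\in\KK$,
\begin{equation}\label{eq:mid}
2L(\tfrac{x+y}2,\lm)\ge L(x,\lm)+L(y,\lm)+J(x,y).
\end{equation}

(i) Let $\xo=0$. Here $M=\{0\}$, so $x(t)\to0$ by Theorem~\ref{th:main}. Compactness gives $\omega(\rho)>0$. Since $\Lt(\cdot,\mu)$ is concave and $\Lt(0,\mu)\ge0$, we have $q\ge0$ and
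\begin{equation}\label{eq:radial}
\Lt(y,\mu)\le\theta^{-1}\Lt(\theta y,\mu)\quad\text{for } y\in X,\ \theta\in(0,1].
\end{equation}
Apply Lemma~\ref{le:mult} with $B=\setdef{y\in X}{\norm{y}\le1}$ and $\rho<1$. The resulting function $\Lt(\cdot,\mu)$ is at most $\rho$ on $B$, and it is negative on $X\setminus B$ by~\eqref{eq:radial}. Hence $\inf q=0$.

Let $\eta$ be the left side of the hypothesis in~\eqref{eq:rate}. If $\eta=0$, then $V_\mu\equiv0$ by~\eqref{eq:c}, so assume $\eta>0$. Inequality~\eqref{eq:mid} holds for $\Lt$ too. For $y\in X$ with $\norm{y}=\rho$, it gives $\Lt(y,\mu)\le2q(\mu)-\omega(\rho)\le-\eta$. By~\eqref{eq:radial}, $\Lt(y,\mu)\le-\eta\norm{y}/\rho$ whenever $y\in X$ and $\norm{y}\ge\rho$. Since $q(\mu)\le\eta$, we get $\Lt(y,\mu)\le2\eta-\eta\norm{y}/\rho$ on all of~$X$. Proposition~\ref{pr:pointwise} with $\eps=2\eta$ and $\sigma=\eta/\rho$ now gives~\eqref{eq:rate}.

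(ii) Suppose that $x(t_k)\to\bar x$ for some $t_k\to\infty$. We show in three steps that $\SS\ne\emptyset$.

\emph{Step 1: the trajectory lingers at $\bar x$.} Using~\eqref{eq:pd-x} at the point $(x+y)/2$ together with~\eqref{eq:mid}, we get
\begin{equation}\label{eq:strong}
\dot x^\top(x-y)\le L(x,\lm)-L(y,\lm)-J(x,y)\quad\text{for all } y\in X.
\end{equation}
Write~\eqref{eq:strong} and~\eqref{eq:pd-l} for each of the solutions $z(\cdot)$ and $z(\cdot+h)$, using the other solution as the test point. The sum of the four inequalities is
\[
\frac d{ds}\,\tfrac12\norm{z(s+h)-z(s)}^2\le-2J(x(s+h),x(s)).
\]
So $J(x(\cdot+h),x(\cdot))$ is integrable on $[0,\infty)$ for each $h>0$. By the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $x(t_k+\cdot)$ converges locally uniformly on $[0,\infty)$ to a curve~$\xi$. Then $J(\xi(s+h),\xi(s))=0$ for all $s,h\ge0$, so $\xi\equiv\bar x$.

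\emph{Step 2: some $L(\cdot,\mu)$ tends to $-\infty$ at infinity.} Let $(x_k,\mu_k)\in X\times\KK$ be the mean of $z$ over $I_k=[t_k,t_k+1]$. Since $z$ is Lipschitz, $\lm-\mu_k$ is bounded on $I_k$ uniformly in~$k$. By Step~1 and Jensen's inequality,
\begin{align*}
\int_{I_k}L(x,\lm)&=\int_{I_k}L(x,\mu_k)-\int_{I_k}(\lm-\mu_k)^\top(g(x)-g(\bar x))\\
&\le L(x_k,\mu_k)+o(1).
\end{align*}
Integrating~\eqref{eq:strong} over $I_k$ and using Step~1 again, we get
\[
L(y,\mu_k)\le L(x_k,\mu_k)-J(\bar x,y)+o(1),
\]
uniformly over the compact set $\Sigma=\setdef{y\in X}{\norm{y-\bar x}=1}$. Fix a large $k$ and put $\mu=\mu_k$. Then $\norm{x_k-\bar x}<1$, and $L(\cdot,\mu)\le L(x_k,\mu)-c$ on $\Sigma$ for some $c>0$. If $y\in X$ and $\norm{y-\bar x}\ge1$, the segment from $x_k$ to $y$ meets $\Sigma$ within distance $2$ of~$x_k$. Concavity then gives $L(y,\mu)\le L(x_k,\mu)-c\norm{y-x_k}/2$. Thus $L(\cdot,\mu)$ is bounded above on $X$ and has bounded superlevel sets there.

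\emph{Step 3: $\bar x\in\FF$, and $f$ attains its maximum on $\FF$.} Fix $y\in X$ and let $W=\frac12\norm{z-(y,\mu)}^2$. By~\eqref{eq:pd}, \eqref{eq:dist}, and Step~2, there is $c'\ge0$ with
\[
\dot W\le L(x,\mu)-f(y)+p(y)\norm{\lm}\le c'+p(y)\sqrt{2W}.
\]
For any $b>0$, the derivative of $\sqrt{2W+b^2}$ is then at most $c'/b+p(y)$. Hence $\limsup_{h\to\infty}\norm{z(h)-z(0)}/h\le p(y)$. On the other hand, $\norm{\lm(t_k+h)-\lm(t_k)}\le\norm{z(h)-z(0)}$ by Proposition~\ref{pr:wellposed}. Taking $s=t_k\to\infty$ in~\eqref{eq:avg-viol} and using Step~1, we get $p(\bar x)\le\norm{z(h)-z(0)}/h$ for every $h>0$. Therefore $p(\bar x)\le p(y)$, that is, $\bar x\in\FF$.

Lemma~\ref{le:v} now applies and gives $f\le L(\cdot,\mu)+\mu^\top v$ on the nonempty closed set~$\FF$. By Step~2, $f$ attains its maximum on~$\FF$. \qed
\end{proof}

The estimate~\eqref{eq:rate} also provides a form of stability when there is no equilibrium. Let $\delta=q(\lm(0))+\frac12\norm{x(0)-\xo}^2$ be finite and take $\mu=\lm(0)$. If $3\delta\le\omega(\rho)$, then $\norm{x(t)-\xo}\le4500\rho$ for $t\ge1$, while~\eqref{eq:c} gives $\norm{x(t)-\xo}\le\sqrt{2\delta}$ for $t\le1$.

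We finally ask whether the curvature condition can be weakened. In the standard setting, consider the dynamics with a symmetric positive definite gain $G$,
\begin{equation}\label{eq:gain}
\dot x=G\,\nabla_xL(x,\lm),\qquad\dot\lm=[g(x)]_\lm^+ .
\end{equation}
The periodic solutions constructed below are of the linear type found in~\cite{HL,HOBD}.

\begin{proposition}\longthmtitle{Necessity of the curvature condition}\label{pr:necessity}
In the standard setting, let $(\hat x,\hat\lm)$ be a saddle point with $\hat\lm_i>0$ whenever $g_i(\hat x)=0$. Then problem~\eqref{eq:opt} is curved if and only if $\dist(x(t),\SS)\to0$ for every gain $G$ and every solution of~\eqref{eq:gain}.
\end{proposition}
\begin{proof}
The substitution $x=G^{1/2}\xi$ turns~\eqref{eq:gain} into the primal-dual dynamics of the same problem in the coordinates~$\xi$. Being curved does not depend on linear coordinates, so Theorem~\ref{th:main} gives one implication.

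Conversely, let $2u\notin\operatorname{span}(\SS-\SS)$ be a flat direction with center~$x'$. Then $u$ is flat with center $\bar x=(x'+\hat x)/2\in\SS$, and $(\bar x,\hat\lm)$ is a saddle point. Let $I=\setdef{i}{\hat\lm_i>0}$. We have $g_i(\bar x)=0$ for $i\in I$ and $g_i(\bar x)<0$ otherwise. By~\eqref{eq:flat}, $f$ and the $g_i$ with $i\in I$ are affine on the segment $[\bar x-u,\bar x+u]$. Each of them, minus its linearization at $\bar x$, has a global extremum at every point of this segment. So their gradients are constant on it.

Let $A$ be the Jacobian of $(g_i)_{i\in I}$ at $\bar x$, so that $\nabla f(\bar x)=A^\top\hat\lm_I$. If $I=\emptyset$ or $Au=0$, then $\bar x+su\in\SS$ for small $s$, contrary to the choice of~$u$. Thus $y=A^\top Au$ satisfies $u^\top y>0$. The matrix
\[
G=\frac{uu^\top}{u^\top y}+\mathrm{Id}-\frac{yy^\top}{\norm{y}^2}
\]
is positive definite and satisfies $Gy=u$. For small $s>0$, substitution shows that
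\[
x(t)=\bar x+s\cos(t)\,u,\qquad\lm_I(t)=\hat\lm_I+s\sin(t)\,Au,\qquad\lm_i(t)=0\ \ (i\notin I)
\]
solves~\eqref{eq:gain}. This periodic solution leaves the feasible set in each period, so it does not approach~$\SS$. \qed
\end{proof}

For one fixed gain, or without strict complementarity, the dynamics may converge on a problem that is not curved. If a saddle point exists and the data are twice continuously differentiable, the criterion of~\cite{HL} can detect such cases.

\begin{remark}\longthmtitle{Convergence rates without multipliers}\label{re:rates}
{\rm In Example~\ref{ex:main}, for $\mu>0$,
\[
\Lt(y,\mu)+|y|\le2|y|-\mu|y|^\beta\le2(2/\mu)^{1/(\beta-1)} .
\]
Proposition~\ref{pr:pointwise} with $\sigma=1$ and $\mu=t^{(\beta-1)/(2\beta-1)}$ gives $x(t)=O(t^{-1/(2\beta-1)})$. For $c=0$, no solution decays at a faster order. Indeed, $x(t)=o(t^{-1/(2\beta-1)})$ would give $\lm(t)=o(t^{(\beta-1)/(2\beta-1)})$. Then $\lm|x|^{\beta-1}\to0$ and $\dot x\to1$, which is impossible.

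More generally, let the problem be curved with $\SS=\{\xo\}$, and let $f$, $g$, $X$, and $\KK$ be semialgebraic. Let $B$ be the intersection of $X$ with a closed ball containing the primal trajectory. Take the infimum of the right side of~\eqref{eq:pointwise} over all $\mu\in\KK$, $\eps\ge0$, and $\sigma>0$ such that $\Lt(y,\mu)\le\eps-\sigma\norm{y-\xo}$ on~$B$. This is a semialgebraic function of $t$, and it tends to zero by Lemma~\ref{le:mult}. Any such function is $O(t^{-\theta})$ for some $\theta>0$, see~\cite[Chapter 2]{BCR}. Hence $\norm{x(t)-\xo}=O(t^{-\theta})$.}\oprocend
\end{remark}

\begin{remark}\longthmtitle{Augmented Lagrangians}\label{re:aug}
{\rm Let $\SS\neq\emptyset$ and replace $f$ by $f-\kappa p^2$ with $\kappa>0$. This leaves $\SS$ unchanged, and the new problem is always curved. To see this, let $u$ be flat for it, with center $x\in\SS$. Both $f$ and $-p^2$ are concave, so $p^2$ is affine on $[x-u,x+u]$. It is minimal at $x$ and hence constant there. Thus $x\pm u\in\FF$, and~\eqref{eq:flat} gives $x\pm u\in\SS$. All parts of Theorem~\ref{th:main} therefore apply to the augmented dynamics. This extends~\cite[Theorem 3]{HOBD}, which assumes differentiability, Slater's condition, strict complementarity, and $X=\real^n$.}\oprocend
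\end{remark}

\section{Conclusions}\label{sec:conclusions}

On a curved problem with a nonempty bounded set of optimizers, the primal variables of the primal-dual dynamics approach that set whether or not a saddle point exists, and whether or not the constraints can be met. Saddle points decide only the fate of the multipliers, whose asymptotic velocity is the least violation vector. For strictly concave objectives, the primal trajectory converges exactly when an optimizer exists, with an explicit error bound. Two questions are left open. When there are several optimizers and no saddle point, we prove convergence to the set $\SS$, and we do not know whether the primal trajectory converges to a point. We also do not know an exact convergence criterion, in terms of the data, for problems that have no saddle point and are not curved.

\end{document}
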